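# Lower bounds for coderivative calculus and Lipschitzian stability of polyhedral extended generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the known coderivative estimates for generalized equations with set-valued bases can be sharpened. We consider, at the origin, the solution maps

$$S(x)=\{y\in\mathbb R^n\mid 0\in My-x+P+N(y;\Omega)\},$$

where $M$ is a matrix and $P$, $\Omega$ are polyhedral convex cones given by inequalities. For $P=\{0\}$ the estimates of Mordukhovich and Nam are exact. We show that the cost of exactness jumps at $\dim P=2$. With $O(n)$ inequalities, the graph of the coderivative of $S$ is a union of $2^{O(n)}$ convex sets if $\dim P\le1$. If $P$ is a plane, it may require $2^{cn^2}$ such sets for a constant $c>0$, and this order is optimal. For rational data, deciding whether $S$ is Lipschitz-like is coNP-complete for $\dim P\le 1$ and $\Pi_2^p$-complete for $\dim P=2$, even when $M$ is monotone. When $P$ is a plane and $M$ is strongly monotone, it is $\Pi_2^p$-hard to approximate the exact Lipschitzian bound within a factor $2^{\mathsf N/2}$, where $\mathsf N$ is the input size.

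*Keywords:* Variational analysis; Coderivatives; Generalized equations; Set-valued variational inequalities; Lipschitzian stability; Polynomial hierarchy

## 1. Introduction

Generalized differentiation turns questions about the stability of a variational system into computations with its data. A central example is the coderivative criterion of Mordukhovich [12], which characterizes the Lipschitz-like property of a multifunction and gives its exact Lipschitzian bound. To apply it to an implicitly defined multifunction, one needs calculus rules, and these usually give only upper estimates.

For the generalized equations $0\in f(x,y)+Q(y)$ of Robinson [15], nothing is lost when the base $f$ is smooth and the parameter enters additively. For variational inequalities over polyhedra, Dontchev and Rockafellar [7] expressed the resulting exact criterion through pairs of faces of a critical cone. The criterion is hard to check: for linear complementarity problems it amounts to recognizing P-matrices, which is coNP-complete by Coxson [6]. Nevertheless, instability always has a short certificate, consisting of two index sets and a multiplier.

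Mordukhovich and Nam [13] developed this analysis for the *extended* generalized equations

$$0\in F(x,y)+Q(x,y),\tag{1.1}$$

whose base $F$ is set-valued as well. Set-valued variational inequalities are one of their motivating models. They obtained an upper estimate of the coderivative of the solution map, a sufficient condition for its Lipschitz-like property, and an upper estimate of its exact Lipschitzian bound. Later, Gfrerer and Outrata [9] found finer sufficient conditions for implicit multifunctions, and Benko and Mehlitz [1] gave an exact rule for Fréchet normals to domains of mappings. It is natural to ask whether the three results of [13] can be made exact at a cost comparable to that of the single-valued case.

We show that they cannot, already for the very simple data

$$F(x,y):=My-x+P,\qquad Q(x,y):=N(y;\Omega),\qquad x,y\in\mathbb R^n.\tag{1.2}$$

Here $M$ is a square matrix, $\Omega=\{y\mid Ay\le0\}$, and $P=\{p\mid Bp\le0\}$, where $A$ has $r$ rows and $B$ has $q$ rows. The reference point is the origin. Writing $S$ for the solution map of (1.1)–(1.2), we prove the following.

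- The graph of the upper estimate in [13] is a union of at most $3^r$ convex sets. If $\dim P\le1$, the graph of the true coderivative is a union of at most $2\cdot5^r$. If $P$ is a plane, it may need $2^{k(k-1)}$ convex sets with $n=4k+1$ and $r=9k+1$. This bound is unconditional and optimal up to a constant in the exponent.
- For rational data, recognizing the Lipschitz-like property of $S$ is coNP-complete if $\dim P\le1$ and $\Pi_2^p$-complete if $\dim P=2$. Both statements remain true for monotone $M$.
- If $M$ is strongly monotone, all the hypotheses of [13, Theorem 5.3] hold. Even then, with $P$ a plane, approximating the exact Lipschitzian bound within the factor $2^{\mathsf N/2}$ is $\Pi_2^p$-hard, where $\mathsf N$ is the input size.

The closest lower bounds known to us lie on the first level of the polynomial hierarchy. They are the result of [6] and the recent theorem of Li, Liu and You [11] that computing Lipschitz constants of strictly convex multiparametric quadratic programs is NP-hard and APX-hard. Such results are compatible with an exact criterion of multiplier type. Ours exclude it unless the hierarchy collapses.

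Section 2 collects preliminaries. Section 3 computes the coderivative of $S$ and relates it to linear programs with one parameter. Section 4 counts its convex pieces, and Section 5 treats Lipschitzian stability.

All norms are Euclidean. We write $K^\circ$ for the polar of a cone $K$, and $A_I$ for the submatrix of $A$ with rows in $I$. Linear functions are identified with vectors. A *plane* is a two-dimensional linear subspace. A matrix $M$, not necessarily symmetric, is *monotone* if $\langle My,y\rangle\ge0$ for all $y$, and *strongly monotone* if this inequality is strict for $y\ne0$.

## 2. Basic constructions and preliminaries

For a closed set $G$ and $w\in G$, let $T(w;G)$ be the tangent cone, $\widehat N(w;G):=T(w;G)^\circ$ the Fréchet normal cone, and $N(w;G)$ the limiting normal cone; see [16]. If $G$ is a finite union of polyhedral convex cones $G_j$, then

$$\widehat N(w;G)=\bigcap_{j:\,w\in G_j}N(w;G_j),\qquad N(0;G)=\bigcup_{w\in G}\widehat N(w;G).\tag{2.1}$$

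The second equality holds because $\widehat N(w;G)$ takes finitely many values and is unchanged by positive scaling of $w$.

The coderivative of a closed-graph multifunction $S$ is

$$D^*S(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in N((x,y);\operatorname{gph}S)\},$$

and $\widehat D^*S$ is defined likewise with $\widehat N$. The mapping $S$ is *Lipschitz-like* around $(0,0)$ with modulus $\ell$ if there is a neighborhood $V$ of $0$ such that

$$\operatorname{dist}(y;S(x'))\le\ell\|x-x'\|\quad\text{for all }x,x'\text{ near }0\text{ and all }y\in S(x)\cap V.$$

The infimum of such $\ell$ is the *exact Lipschitzian bound* $\operatorname{lip}S(0,0)\in[0,\infty]$. For a positively homogeneous multifunction $E$ put $\|E\|:=\sup\{\|x^*\|\mid x^*\in E(y^*),\ \|y^*\|\le1\}$.

**Theorem 2.1** (Coderivative criterion; [12], [16, Theorem 9.40]). *A closed-graph multifunction $S$ between finite-dimensional spaces with $0\in S(0)$ is Lipschitz-like around $(0,0)$ if and only if $D^*S(0,0)(0)=\{0\}$. Moreover, $\operatorname{lip}S(0,0)=\|D^*S(0,0)\|$.*

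The results whose sharpness we study take the following form in finite dimensions.

**Theorem 2.2** (Upper estimates; [13, Corollary 4.3 and Theorem 5.3]). *Let $F$ and $Q$ have closed graphs containing the origin. Suppose that $F\cap(-Q)$ is inner semicontinuous there relative to its domain, and that*

$$(x^*,y^*)\in D^*F(0,0,0)(z^*)\cap\big(-D^*Q(0,0,0)(z^*)\big)\ \Longrightarrow\ (x^*,y^*,z^*)=0.\tag{2.2}$$

*Put*

$$E(y^*):=\{x^*\mid (x^*,-y^*)\in D^*F(0,0,0)(z^*)+D^*Q(0,0,0)(z^*)\ \text{for some }z^*\}.$$

*Then the solution map of (1.1) satisfies $D^*S(0,0)(y^*)\subset E(y^*)$ for all $y^*$. If $E(0)=\{0\}$, then $S$ is Lipschitz-like around $(0,0)$ and $\operatorname{lip}S(0,0)\le\|E\|$.*

For $y\in\Omega$ and $z\in N(y;\Omega)$, the *critical cone* is $K(y,z):=T(y;\Omega)\cap z^\perp$. Let $I$ be the active set at $y$, write $z=A_I^T\lambda$ with $\lambda\ge0$, and let $J\subset I$ be the support of $\lambda$. Then

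$$K(y,z)=\{w\mid A_Iw\le0,\ A_Jw=0\}.\tag{2.3}$$

We also use the following formula from [7, proof of Theorem 2]:

$$\widehat N\big((y,z);\operatorname{gph}N(\cdot;\Omega)\big)=K(y,z)^\circ\times K(y,z).\tag{2.4}$$

In complexity statements the data $(M,A,B)$ are rational, and their binary size is measured as in [17]. Linear programs are solvable in polynomial time. By [17, Theorem 10.2], a polyhedron in $\mathbb R^n$ defined by any number of inequalities, each of size at most $\varphi\ge n$, is generated by points and directions of size at most $4n^2\varphi$. The same holds with inequalities and generators interchanged.

A problem is in $\Pi_2^p$ if its yes-instances are described by a statement $\forall a\,\exists b\ R(a,b)$, where $a,b$ have polynomial length and $R$ is decidable in polynomial time from $a$, $b$ and the instance. The complementary class $\Sigma_2^p$ contains every problem solvable in polynomial time with an NP oracle. If $\Sigma_2^p=\Pi_2^p$, the polynomial hierarchy collapses. By [18,20], it is $\Pi_2^p$-complete to decide sentences

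$$\forall a\in\{0,1\}^m\ \exists b\in\{0,1\}^k\quad\Phi(a,b),\tag{2.5}$$

where $\Phi$ is a conjunction of clauses, each with at most three literals in distinct variables.

## 3. Exact coderivative formula and parametric linear programs

From now on $F$ and $Q$ are given by (1.2). Put

$$Z(x,y):=Q(x,y)\cap(-F(x,y))=\{z\in N(y;\Omega)\mid x-My-z\in P\}.$$

Let $L(y,z,p):=(My+z+p,\,y)$, and for $I\subset\{1,\dots,r\}$ let

$$\widetilde G_I:=\{(y,A_I^T\lambda,p)\mid y\in\Omega,\ A_Iy=0,\ \lambda\ge0,\ p\in P\},\qquad G_I:=L\widetilde G_I.$$

These are polyhedral convex cones, and

$$\bigcup_I\widetilde G_I=\operatorname{gph}N(\cdot;\Omega)\times P,\qquad \bigcup_IG_I=\operatorname{gph}S.$$

**Proposition 3.1** (The upper estimate for polyhedral data). *The data (1.2) satisfy the closedness and inner semicontinuity assumptions of Theorem 2.2, as well as (2.2). Furthermore,*

$$E(y^*)=\bigcup_{(y,z)\in\operatorname{gph}N(\cdot;\Omega)}\{x^*\in P^\circ\cap K(y,z)\mid M^Tx^*-y^*\in K(y,z)^\circ\}.\tag{3.1}$$

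*In particular, $\operatorname{gph}E$ is a union of at most $3^r$ convex cones, and*

$$\langle Mx^*,x^*\rangle\le\langle y^*,x^*\rangle\quad\text{whenever }x^*\in E(y^*).\tag{3.2}$$

**Proof.** Closedness is clear. By Hoffman's error bound, every $(x,y)\in G_I$ has a preimage in $\widetilde G_I$ of norm $O(\|(x,y)\|)$, which gives inner semicontinuity.

The set $D^*F(0,0,0)(z^*)$ equals $\{(-z^*,M^Tz^*)\}$ if $-z^*\in P^\circ$ and is empty otherwise. By (2.1) and (2.4), $D^*Q(0,0,0)(z^*)$ consists of the pairs $(0,w)$ such that $(w,-z^*)\in K(y,z)^\circ\times K(y,z)$ for some $(y,z)$. This gives (2.2) and (3.1). The count follows from (2.3), and (3.2) from $\langle M^Tx^*-y^*,x^*\rangle\le0$. $\square$

The exact formula differs from (3.1) by one quantifier. It is a polyhedral instance of the rule for Fréchet normals to domains in [1, Theorem 3.1], and we include a direct proof.

**Proposition 3.2** (Exact coderivative formula). *Let $(x,y)\in\operatorname{gph}S$. Then $x^*\in\widehat D^*S(x,y)(y^*)$ if and only if*

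$$x^*\in P^\circ\cap T(y;\Omega),\qquad\langle x^*,x-My\rangle=0,\tag{3.3}$$

$$M^Tx^*-y^*\in K(y,z)^\circ\quad\text{for all }z\in Z(x,y).\tag{3.4}$$

*The set $D^*S(0,0)(y^*)$ is the union of these sets over $(x,y)\in\operatorname{gph}S$. It equals $E(y^*)$ if $P=\{0\}$. If $\dim P\le1$, it suffices to check (3.4) at the endpoints of the interval $Z(x,y)$, or at any one of its points if it has no endpoints.*

**Proof.** If $(x,y)\in G_I$, then $(x^*,-y^*)$ is normal to $G_I$ at $(x,y)$ exactly when

$$L^T(x^*,-y^*)=(M^Tx^*-y^*,\,x^*,\,x^*)$$

is normal to $\widetilde G_I$ at one, equivalently every, preimage of $(x,y)$ in $\widetilde G_I$. By (2.1) and (2.4), the inclusion $x^*\in\widehat D^*S(x,y)(y^*)$ therefore means that

$$(M^Tx^*-y^*,\,x^*,\,x^*)\in K(y,z)^\circ\times K(y,z)\times(P^\circ\cap p^\perp)$$

for all $z\in Z(x,y)$, where $p=x-My-z$. For $x^*\in P^\circ\cap T(y;\Omega)$, both $\langle x^*,z\rangle$ and $\langle x^*,p\rangle$ are nonpositive, so they vanish exactly when their sum does. Thus, for each single $z\in Z(x,y)$, the last two inclusions are equivalent to (3.3).

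The formula for $D^*S(0,0)$ now follows from (2.1). If $P=\{0\}$, then $Z(x,y)$ is a singleton and we recover (3.1).

Finally, let $\dim P\le1$, and let $z_1$ be one of the points to be checked. Any $z\in Z(x,y)$ other than an endpoint has the form $\lambda z_1+(1-\lambda)z'$ with $z'\in Z(x,y)$ and $0<\lambda<1$. Both $z_1$ and $z'$ are nonpositive on $T(y;\Omega)$, so $K(y,z)\subset K(y,z_1)$. Hence (3.4) at $z_1$ implies it at $z$. $\square$

When $P$ is a plane, $Z(x,y)$ is a polygon, and its boundary can trace the whole solution path of a parametric linear program. To make this precise, fix a nonempty polytope $\Theta$ and a nonzero linear function $e$. The nonempty sets $\Theta\cap\{e=t\}$ are called *slices*. For a concave piecewise linear function $f$, define its *path* by

$$\Gamma(f):=\{w\in\Theta\mid w\text{ maximizes }f\text{ on its slice}\}=\bigcup_{s\in\mathbb R}\operatorname*{argmax}_\Theta\,(f-se).\tag{3.5}$$

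The equality holds because the maximum of $f$ over the slice $\{e=t\}$ is concave and piecewise linear in $t$, and so has a supergradient at every $t\in e(\Theta)$. For generic linear $f$, these are the coherent monotone paths of [2]. Each path is a finite union of polytopes, hence compact. It is connected, since $e$ maps it onto the interval $e(\Theta)$ with convex fibers.

Let $\psi=(\psi_1,\dots,\psi_l)$, where each $\psi_j$ is a minimum of finitely many affine functions. Put

$$H:=\{(w,\eta)\mid w\in\Theta,\ \eta\le\psi(w)\},\qquad C:=\operatorname{cl}\operatorname{cone}(H\times\{1\}),\qquad P_0:=\operatorname{span}\{(e,0,0),(0,0,1)\}.\tag{3.6}$$

In coordinates $(w,\eta,\tau)$, the cone $C$ is given by the homogenized inequalities of $H$ together with $\tau\ge0$. It is pointed. Its *generators* are the vectors $(w,\psi(w),1)$, where $(w,\psi(w))$ is a vertex of $H$, and the negative unit vectors of the $\eta$-axes.

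**Lemma 3.3** (Critical cones and paths). *Let $x=(c,h,c_0)$. The set $C^\circ\cap(x+P_0)$ is nonempty if and only if $h\ge0$. In that case put $f:=\langle c,\cdot\rangle+\langle h,\psi(\cdot)\rangle$, and let $U(x)$ be the union of the faces $C\cap z^\perp$ over $z\in C^\circ\cap(x+P_0)$. Then:*

(i) *$(w,\psi(w),1)\in U(x)$ for every $w\in\Gamma(f)$.*

(ii) *Every element of $U(x)$ has the form $\tau(w,\psi(w),1)+(0,\eta,0)$ with $\tau\ge0$, $w\in\Gamma(f)$, and $\eta\le0$.*

**Proof.** The elements of $x+P_0$ are the vectors $z=(c-se,h,c_1)$ with $s,c_1\in\mathbb R$. Such a vector belongs to $C^\circ$ if and only if

$$h\ge0\quad\text{and}\quad c_1+\max_\Theta(f-se)\le0.$$

This proves the first assertion. For (i), choose $s$ from (3.5) and choose $c_1$ to give equality.

For (ii), let $(w,\eta,1)\in C\cap z^\perp$. Then

$$0=\langle z,(w,\eta,1)\rangle\le c_1+f(w)-se(w)\le c_1+\max_\Theta(f-se)\le0,$$

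so $w\in\Gamma(f)$. The elements of $C$ with $\tau=0$ are the vectors $(0,\eta,0)$ with $\eta\le0$. $\square$

Long paths are supplied by the Klee–Minty cube [10],

$$\Xi:=\{\xi\in\mathbb R^k\mid 0\le\xi_k\le1,\ \ \xi_{i+1}/10\le\xi_i\le1-\xi_{i+1}/10\ \text{ for }i<k\}.$$

Exponentially long parametric paths go back to Murty [14], and part (iii) of the next lemma is a variant of the theorem of [8]. For $s\in[0,1]$ and $j=1,\dots,k$ put

$$\Lambda(s):=\min\{10s,\,10(1-s),\,1\},\qquad\gamma(s):=(s,\Lambda(s),\dots,\Lambda^{k-1}(s)),\qquad g_j(\xi):=\sum_{i=1}^j20^{1-i}\xi_i,$$

where $\Lambda^i$ is the $i$th iterate. A vector $\xi$ lies in $\Xi$ exactly when $\xi_1\in[0,1]$ and $0\le\xi_{i+1}\le\Lambda(\xi_i)$ for $i<k$. Thus $\gamma(s)\in\Xi\subset[0,1]^k$. The functions $g_1,\dots,g_k$ form a basis of the linear functions on $\mathbb R^k$.

**Lemma 3.4** (A path in the Klee–Minty cube). *The following assertions hold:*

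(i) *If $\xi\in\Xi$ and $\xi_1\le s\le1$, then $g_j(\xi)\le g_j(\gamma(s))$ for all $j$.*

(ii) *At most one coordinate of $\gamma(s)$ lies in $(1/10,9/10)$. For each $b\in\{0,1\}^k$ there is $s\in(0,1)$ with $|\gamma_i(s)-b_i|\le1/10$ for all $i$.*

(iii) *The convex function $\chi(\alpha):=\max_{\xi\in\Xi}(g_k(\xi)-\alpha\xi_1)$ is nonnegative and has at least $2^{k-1}$ points of nondifferentiability in $(0,\infty)$.*

**Proof.** The functions $\phi_j:=g_j\circ\gamma$ satisfy

$$\phi_1(s)=s,\qquad\phi_j(s)=s+\tfrac1{20}\phi_{j-1}(\Lambda(s)).$$

By induction they are nondecreasing and $2$-Lipschitz, since the last term is then $1$-Lipschitz. We prove (i) by induction on $j$, in all dimensions at once. The case $j=1$ is trivial. The vector $(\xi_2,\dots,\xi_k)$ lies in the cube of dimension $k-1$, and $\xi_2\le\Lambda(\xi_1)$. Hence

$$g_j(\xi)\le\xi_1+\tfrac1{20}\phi_{j-1}(\Lambda(\xi_1))=\phi_j(\xi_1)\le\phi_j(s).$$

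For (ii), note that a coordinate in $(1/10,9/10)$ is followed by $1,0,0,\dots$. Given $b$, put $s_{k+1}:=1$ and define recursively

$$s_i:=s_{i+1}/10\ \text{ if }b_i=0,\qquad s_i:=1-s_{i+1}/10\ \text{ if }b_i=1.$$

Then $s_1\in(0,1)$ and $\gamma(s_1)=(s_1,\dots,s_k)$, as required.

For (iii), fix $b_1,\dots,b_{k-1}$ and run the same recursion from a variable $s_k\in(0,1)$. Then $s_1$ ranges over an interval on which $\phi_k$ has slope

$$1+\sum_{i=1}^{k-1}(-1)^{b_1+\dots+b_i}2^{-i}.$$

These $2^{k-1}$ slopes are positive and distinct. By (i), $\phi_k(s)=\max\{g_k(\xi)\mid\xi\in\Xi,\ \xi_1=s\}$, so $\phi_k$ is concave and $\chi(\alpha)=\max_s(\phi_k(s)-\alpha s)$. When $\alpha$ is one of the slopes, this maximum is attained on a nondegenerate interval, so $\chi$ is not differentiable at $\alpha$. Finally, $\chi\ge0$ because $0\in\Xi$. $\square$

## 4. Coderivatives of solution maps and their convex pieces

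Let $\nu(S)$ be the least number of convex sets whose union is $\operatorname{gph}D^*S(0,0)$. Any exact formula that describes the coderivative by a list of alternative linear systems has at least $\nu(S)$ alternatives, however many auxiliary multipliers it uses. We start with upper bounds.

**Proposition 4.1** (Upper bounds on the number of pieces). *If $\dim P\le1$, then $\nu(S)\le2\cdot5^r$. For arbitrary $P$,*

$$\nu(S)\le\big(2^{r+1}(2^{r+q}+2n)+1\big)^{2n}.$$

*In particular, $\nu(S)\le2^{O(n^2)}$ when $r+q=O(n)$.*

**Proof.** By (2.1), it suffices to count the Fréchet normal cones to $\operatorname{gph}S$.

Let $\dim P\le1$. By Proposition 3.2 and its proof, each such cone is determined by one normal cone to $P$ and two critical cones $K(y,z_1)$, $K(y,z_2)$. There are at most two normal cones to $P$. By (2.3), the critical cones are determined by sets $J_1,J_2\subset I\subset\{1,\dots,r\}$, for which there are $5^r$ choices.

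In general, $G_I$ is a linear image of a cone defined by equations and $r+q$ inequalities. It therefore has at most $2^{r+q}$ faces, and is described by at most $2^{r+q}$ inequalities and $2n$ equations. Altogether these descriptions involve $h\le2^r(2^{r+q}+2n)$ linear functions on $\mathbb R^{2n}$. Their signs at a point of the graph determine the Fréchet normal cone there. The standard count of cells of a hyperplane arrangement bounds the number of sign patterns by $\sum_{i\le2n}2^i\binom hi\le(2h+1)^{2n}$. $\square$

The next theorem shows that the quadratic exponent is reached as soon as $P$ is a plane.

**Theorem 4.2** (Lower bound on the number of pieces). *For every $k\ge1$ there are a cone $\Omega\subset\mathbb R^{4k+1}$, given by $9k+1$ inequalities, and a plane $P$ such that*

$$\nu(S)\ge2^{k(k-1)}$$

*for every matrix $M$.*

**Proof.** Take $\Theta:=\Xi\times[0,1]^k$ with points $w=(\xi,u)$, and put $e(w):=\xi_1+\sum_iu_i$. Apply (3.6) to the $2k$ functions

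$$\psi_i(w):=\min\{2u_i,\,2-2u_i,\,\xi_1\},\qquad\psi_{k+i}(w):=\min\{2u_i,\,2-2u_i\},\qquad i=1,\dots,k,$$

and let $\Omega:=C$ and $P:=P_0$. The dimension and the number of inequalities are as stated. On $\Theta$ we have $0\le\psi_i\le\xi_1$ and $0\le\psi_{k+i}\le1$. Both functions vanish if $u_i\in\{0,1\}$, and both attain these upper bounds if $u_i=1/2$.

The set $W:=\{\ell\mid0\in D^*S(0,0)(-\ell)\}$ is a union of at most $\nu(S)$ convex sets. By Proposition 3.2, it is the union of the finitely many closed cones

$$\bigcap_{z\in Z(x,y)}K(y,z)^\circ,\qquad(x,y)\in\operatorname{gph}S.$$

Each cone with $y\ne0$ lies in a hyperplane, because $\pm y\in K(y,z)$. Let $W_0$ be the union of those with $y=0$. Since $Z(x,0)=C^\circ\cap(x+P_0)$ and $K(0,z)=C\cap z^\perp$, the closed set $W_0$ consists of the linear functions that are nonpositive on at least one of the sets $U(x)$ from Lemma 3.3.

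For $\alpha,\mu\in(0,\infty)^k$ consider

$$\ell_{\alpha,\mu}(w,\eta,\tau):=\sum_{i=1}^k(\alpha_i\eta_i+\mu_i\eta_{k+i})-g_k(\xi)-\tau.$$

*Claim 1. If $\mu_i>\chi(\alpha_i)+1$ for some $i$, then $\ell_{\alpha,\mu}\notin W_0$.*

Every path is connected. It contains a minimizer of $e$, where $u_i=0$, and a maximizer of $e$, where $u_i=1$. So it contains a point $w$ with $u_i=1/2$. At this point

$$\ell_{\alpha,\mu}(w,\psi(w),1)\ge\alpha_i\xi_1+\mu_i-g_k(\xi)-1\ge\mu_i-\chi(\alpha_i)-1>0.$$

The claim follows from Lemma 3.3(i).

*Claim 2. If the $\alpha_i$ are distinct and $\mu_i<\chi(\alpha_i)+1$ for all $i$, then $\ell_{\alpha,\mu}\in\operatorname{int}W_0$.*

Take the linear function $f(w):=g_k(\xi)+\sum_i\alpha_iu_i$ and $x:=(f,0,0)$. Each $w\in\Gamma(f)$ maximizes

$$g_k(\xi)-s\xi_1+\sum_i(\alpha_i-s)u_i$$

over $\Theta$ for some $s$. Hence $g_k(\xi)-s\xi_1=\chi(s)$, and $u_i\in\{0,1\}$ whenever $\alpha_i\ne s$. If $s$ differs from all the $\alpha_i$, then $\ell_{\alpha,\mu}(w,\psi(w),1)=-g_k(\xi)-1<0$. If $s=\alpha_i$, then

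$$\ell_{\alpha,\mu}(w,\psi(w),1)\le\alpha_i\xi_1+\mu_i-g_k(\xi)-1=\mu_i-\chi(\alpha_i)-1<0.$$

The function $\ell_{\alpha,\mu}$ is also negative at the negative unit vectors of the $\eta$-axes. Since $\Gamma(f)$ is compact, all nearby linear functions satisfy the same strict inequalities. They belong to $W_0$ by Lemma 3.3(ii), which proves the claim.

Now put $N:=2^{k-1}$. Let $0<t_1<\dots<t_N$ be points of nondifferentiability of $\chi$, and let $t_{N+1}:=\infty$. Choose distinct numbers $\alpha_{ij}\in(t_j,t_{j+1})$ for $i\le k$ and $j\le N$. For $j\ne j'$ the convex function $\chi$ is not affine between $\alpha_{ij}$ and $\alpha_{ij'}$. So there is $\delta\in(0,1)$ such that

$$\frac{\chi(\alpha_{ij})+\chi(\alpha_{ij'})}2-\delta>\chi\Big(\frac{\alpha_{ij}+\alpha_{ij'}}2\Big)\quad\text{for all }i\text{ and all }j\ne j'.$$

With each $(j_1,\dots,j_k)\in\{1,\dots,N\}^k$ associate the function $\ell_{\alpha,\mu}$ given by

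$$\alpha_i=\alpha_{ij_i},\qquad \mu_i=\chi(\alpha_i)+1-\delta.$$

These $N^k$ functions lie in $\operatorname{int}W_0$ by Claim 2. The midpoint of any two lies outside $W_0$ by Claim 1.

Both properties survive a small common translation. Choose the translation so that all the midpoints also avoid the finitely many hyperplanes covering $W\setminus W_0$. We obtain $N^k$ points of $W$, no two of which lie in a common convex subset of $W$. Hence $\nu(S)\ge N^k$. $\square$

**Remark 4.3** (Comparison with known formulas). The exact formula of [7] and the estimate (3.1) are both indexed by pairs of subsets of the constraints. In Theorem 4.2 we may take $r+q=O(n)$. A formula with convex pieces indexed by $j$-tuples of such subsets can therefore be exact on these examples only if $j$ grows at least linearly with $n$. This holds even for the identity matrix $M$, when $S(x)$ is the metric projection of the affine plane $x+P$ onto $\Omega$ and all the hypotheses of Theorem 2.2 are satisfied.

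## 5. Complexity of Lipschitzian stability

We first encode a sentence (2.5) in the paths of one polytope. Enumerating truth assignments with a single real parameter has been used to prove NP-hardness in [11,19]. The additional difficulty here is that the Lipschitz-like property involves all nearby parameters, and hence the paths of *all* objective functions. We handle this by adding an initial slice that detects every objective with a negative coefficient in the basis $g_1,\dots,g_k$. This device is related to Black's use of thin normal cones to control shadow paths [3]. See also Black and Xue [4] on making all coherent paths long.

Let $\bar\xi:=(1/2,\dots,1/2)\in\operatorname{int}\Xi$, and put

$$\bar g:=g_1+\dots+g_k,\qquad\rho:=\bar g(\gamma(1)-\bar\xi).$$

By Lemma 3.4(i), $\rho=\max_{\xi\in\Xi}\bar g(\xi-\bar\xi)>0$. Let $\Theta$ consist of the points $w=(t,\xi,u)\in\mathbb R\times\Xi\times[0,1]^m$ such that

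$$0\le t\le1+\tfrac1{10}(1-\xi_1),\qquad g_j(\xi-\bar\xi)\le t\quad(j=1,\dots,k),\tag{5.1}$$

and let $e(w):=t$. Since $g_j(\xi-\bar\xi)<1$ on $\Xi$, the slices of $\Theta$ are $\{t\}\times\Xi_t\times[0,1]^m$, where

$$\Xi_t=\begin{cases}\{\xi\in\Xi\mid g_j(\xi-\bar\xi)\le t\text{ for all }j\},&0\le t\le1,\\[2pt] \{\xi\in\Xi\mid\xi_1\le11-10t\},&1\le t\le11/10.\end{cases}$$

For each clause $\mathcal C$ of $\Phi$, let $\lambda_{\mathcal C}(w)$ be the sum of its literals after replacing $a_i,\neg a_i,b_i,\neg b_i$ by $u_i,1-u_i,\xi_i,1-\xi_i$, respectively. Define

$$\psi(w):=\min\Big\{\tfrac{11}{10}-t,\ \ \rho t-\bar g(\xi-\bar\xi),\ \ \min_{\mathcal C}\lambda_{\mathcal C}(w)-t+\tfrac14\Big\}.\tag{5.2}$$

**Lemma 5.1** (Encoding two quantifiers by paths). *The following assertions hold:*

(i) *Every path contains a point where $\psi\le0$.*

(ii) *If (2.5) is true, then for every linear function $c$ and every $h\ge0$, the path $\Gamma(c+h\psi)$ contains a point where $\psi>0$.*

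(iii) *If (2.5) is false, there is a linear function $c$ such that $\psi\le0$ on $\Gamma(c)$.*

**Proof.** Every path meets the slice $t=11/10$, which gives (i).

For (ii), first let $h=0$. Write

$$c(w)=c_0t+\sum_jc_jg_j(\xi)+\langle c',u\rangle,$$

and choose $a\in\{0,1\}^m$ maximizing $\langle c',\cdot\rangle$ on the unit cube.

Suppose that some $c_j$ is negative. Starting at $\bar\xi$, we can decrease $g_j$ slightly, keep the other $g_i$ fixed, and remain in $\Xi_0$. So a maximizer $\xi$ of $\sum_ic_ig_i$ on $\Xi_0$ differs from $\bar\xi$. The numbers $g_i(\xi-\bar\xi)$ are nonpositive and not all zero, whence $\bar g(\xi-\bar\xi)<0$. Thus $(0,\xi,a)\in\Gamma(c)$ and $\psi(0,\xi,a)>0$.

Suppose instead that $c_1,\dots,c_k\ge0$. Choose $b$ such that $\Phi(a,b)$ holds, take $s\in(0,1)$ from Lemma 3.4(ii), and put $t:=(11-s)/10\in(1,11/10)$. By Lemma 3.4(i), $(t,\gamma(s),a)\in\Gamma(c)$. The first two terms in (5.2) are positive at this point. So is the third, since every $\lambda_{\mathcal C}$ is at least $9/10$ there.

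Now let $h>0$. Let $w$ be the point found above, and let $w'$ maximize $c+h\psi$ on the same slice. Then $c(w')\le c(w)$, and therefore $\psi(w')\ge\psi(w)>0$. This proves (ii).

For (iii), choose $a$ such that $\Phi(a,\cdot)$ is unsatisfiable, and put

$$c(w):=\bar g(\xi)+\sum_i(2a_i-1)u_i.$$

Let $w=(t,\xi,u)\in\Gamma(c)$, so that $u=a$. The function $t\mapsto\max_{\Xi_t}\bar g(\cdot-\bar\xi)$ is concave and takes the values $0$ and $\rho$ at $0$ and $1$. If $t\le1$, it follows that $\bar g(\xi-\bar\xi)\ge\rho t$, so $\psi(w)\le0$.

If $t\ge1$, Lemma 3.4(i) forces $g_j(\xi)=g_j(\gamma(11-10t))$ for all $j$, that is, $\xi=\gamma(11-10t)$. Round $\xi$ to a nearest $b\in\{0,1\}^k$, and take a clause $\mathcal C$ that is false at $(a,b)$. Each summand of $\lambda_{\mathcal C}(w)$ is at most $1/2$. By Lemma 3.4(ii), at most one of them exceeds $1/10$. Hence $\lambda_{\mathcal C}(w)\le7/10<t-1/4$, and again $\psi(w)\le0$. $\square$

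We now transfer this alternative to the exact Lipschitzian bound. In the next theorem the base depends only on $n$ and $\varepsilon$, and the sentence is encoded in $\Omega$. We use the convention $1/0=\infty$.

**Theorem 5.2** (Gap for the exact Lipschitzian bound). *From a sentence (2.5) one can compute in polynomial time a positive integer $R$ and rational inequalities defining a cone $\Omega\subset\mathbb R^n$, $n=k+m+4$, with the following property. For $0\le\varepsilon\le1$, let $S_\varepsilon$ and $E_\varepsilon$ correspond to $\Omega$ and to*

$$P=\mathbb R^2\times\{0\},\qquad M_\varepsilon=I_{n-2}\oplus\begin{pmatrix}1&-1\\1&\varepsilon\end{pmatrix}.\tag{5.3}$$

*Then:*

(i) *$\|E_\varepsilon\|=1/\varepsilon$.*

(ii) *If the sentence is false, then $\operatorname{lip}S_\varepsilon(0,0)=1/\varepsilon$.*

(iii) *If the sentence is true, then $\operatorname{lip}S_\varepsilon(0,0)\le R$.*

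**Proof.** Take $\Theta$, $e$, $\psi$ from (5.1) and (5.2). By Cramer's rule, we can compute in polynomial time a positive integer $\Delta$ such that, at every vertex $(w,\psi(w))$ of the hypograph of $\psi$ over $\Theta$, the number $\psi(w)$ has denominator at most $\Delta$ and $\|(w,\psi(w),1)\|\le\Delta-1$.

Construct $C$ and $P_0$ by (3.6) from the shifted function $\tilde\psi:=\psi-1/(2\Delta)$. The shift does not change any path. Let $d$ be the unit vector of the $\eta$-axis. At each vertex, either $\psi(w)\le0$ or $\psi(w)\ge1/\Delta$. Consequently, every generator $\zeta$ of $C$ satisfies

$$|\langle d,\zeta\rangle|\ge\kappa\|\zeta\|,\qquad\kappa:=1/(2\Delta^2).\tag{5.4}$$

Put

$$\Omega:=C\times\mathbb R,\qquad P:=P_0\times\{0\},\qquad M_\varepsilon:=\begin{pmatrix}I&-d\\d^T&\varepsilon\end{pmatrix},\qquad R:=9/\kappa^2.$$

This has the form (5.3) once the coordinates of $C$ are ordered as $(t,\tau,\xi,u,\eta)$. For $x^*=(v,\sigma)\in\mathbb R^{n-1}\times\mathbb R$ we have

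$$M_\varepsilon^Tx^*=(v+\sigma d,\ \varepsilon\sigma-\langle d,v\rangle),\qquad\langle M_\varepsilon x^*,x^*\rangle=\|v\|^2+\varepsilon\sigma^2.\tag{5.5}$$

The normals to $\Omega$ at $y=(y',y_n)$ are the vectors $z=(z',0)$ with $z'\in N(y';C)$, and

$$K(y,z)=\big(T(y';C)\cap z'^\perp\big)\times\mathbb R.$$

*Proof of* (i). The inequality $\|E_\varepsilon\|\le1/\varepsilon$ follows from (3.2) and (5.5). Since $C$ is pointed, we may take $y=0$ and $z'\in\operatorname{int}C^\circ$. Then $K(y,z)=\{0\}\times\mathbb R$, and (3.1) gives $(0,1)\in E_\varepsilon((0,\varepsilon))$.

*Proof of* (ii). Take $c$ from Lemma 5.1(iii), and put $x':=(c,0,0)$, $x:=(x',0)$, and $y:=0$. By Lemma 3.3, $(x,y)\in\operatorname{gph}S_\varepsilon$ and $d$ is nonpositive on $U(x')$. The vectors $x^*=(0,1)$ and $y^*=(0,\varepsilon)$ satisfy (3.3). They also satisfy (3.4), because $M_\varepsilon^Tx^*-y^*=(d,0)$. Theorem 2.1 gives $\operatorname{lip}S_\varepsilon(0,0)\ge1/\varepsilon$, and (i) gives the opposite inequality.

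*Proof of* (iii). Take any $(x,y)\in\operatorname{gph}S_\varepsilon$ and any $x^*=(v,\sigma)\in\widehat D^*S_\varepsilon(x,y)(y^*)$ with $\|y^*\|\le1$. We claim that there are $z\in Z(x,y)$ and $\zeta\ne0$ such that

$$(\zeta,0)\in K(y,z),\qquad\sigma\langle d,\zeta\rangle\ge\kappa|\sigma|\,\|\zeta\|.\tag{5.6}$$

If $y'\ne0$, write $y'$ as a positive combination of generators, and let $\zeta$ be one of them. Both $\zeta$ and $-\zeta$ lie in $T(y';C)$, so they are orthogonal to $N(y';C)$. By (5.4), one of them satisfies (5.6), with any $z\in Z(x,y)$.

If $y'=0$, then $Z(x,y)=(C^\circ\cap(x'+P_0))\times\{0\}$, where $x'=(c,h,c_0)$ is the first block of $x-M_\varepsilon y$. Lemma 3.3 gives $h\ge0$. By (5.4), it suffices to find generators in $U(x')$ on which $d$ takes each of the two signs. Note that $U(x')$, being a union of faces, contains every generator that occurs in a positive combination representing one of its elements.

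By Lemmas 5.1(i) and 3.3(i), $U(x')$ contains a vector with negative $\eta$-coordinate, and hence such a generator. By Lemma 5.1(ii), it also contains a vector $(w,\tilde\psi(w),1)$ with $\psi(w)>0$. This vector is a convex combination of generators $(w_i,\tilde\psi(w_i),1)\in U(x')$ plus a nonnegative multiple of $-d$. So $\psi(w_i)\ge\psi(w)>0$ for some $i$. Then $\psi(w_i)\ge1/\Delta$ and $\tilde\psi(w_i)>0$. This proves the claim.

Testing (3.4) on $(\zeta,0)$ and using (5.5) and (5.6), we obtain

$$\kappa|\sigma|\le\|v\|+1.$$

Also $\|v\|^2\le\|x^*\|$ by (3.2). If $\|x^*\|\ge1$, it follows that

$$\|x^*\|\le\|v\|+|\sigma|\le\frac3\kappa\|x^*\|^{1/2}.$$

Thus $\|x^*\|\le R$ in every case. Proposition 3.2 and Theorem 2.1 complete the proof. $\square$

The next theorem gives matching upper bounds. It also shows that the complexity drops if $P$ is smaller, if the constraints are linearly independent, or if the monotone matrix is symmetric.

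**Theorem 5.3** (Complexity of the Lipschitz-like property). *Consider the problem of deciding, from rational data $(M,A,B)$, whether $S$ is Lipschitz-like around $(0,0)$.*

(i) *The problem belongs to $\Pi_2^p$. It is $\Pi_2^p$-hard already for the plane $P$ and the monotone matrix $M_0$ in (5.3).*

(ii) *It belongs to coNP if $\dim P\le1$, and also if the rows of $A$ are linearly independent. It is coNP-hard already for $P=\{0\}$, $\Omega=\mathbb R^n_+$, and monotone $M$.*

(iii) *It is solvable in polynomial time if $M$ is symmetric and positive semidefinite. In this case the condition $E(0)=\{0\}$ is necessary as well as sufficient, and when it holds,*

$$\operatorname{lip}S(0,0)\le\|E\|\le\|M\|\,\big(\operatorname{lip}S(0,0)\big)^2.$$

**Proof.** Hardness in (i) is Theorem 5.2 with $\varepsilon=0$.

For membership, call $(x,y,x^*)$ a *witness* if $(x,y)\in\operatorname{gph}S$ and $0\ne x^*\in\widehat D^*S(x,y)(0)$. By Theorem 2.1 and (2.1), the Lipschitz-like property fails exactly when a witness exists. We show that there is then a rational witness of polynomial size.

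By the size bounds in Section 2, every $G_I$ has generators and defining inequalities whose individual sizes are bounded by one polynomial in the input size. Prescribe the signs that all these defining linear functions take at $(x,y)$. By homogeneity, the strict inequalities can be replaced by inequalities with right-hand sides $\pm1$. The resulting system has a solution $(\hat x,\hat y)$ of polynomial size, regardless of its number of rows. The Fréchet normal cone at this point is the same as at $(x,y)$, namely

$$(\hat x,\hat y)^\perp\cap\bigcap_{I:\,(\hat x,\hat y)\in G_I}G_I^\circ.$$

It too is defined by inequalities of polynomial size. Requiring the second block to vanish, and adding a suitable inequality $\pm x_i^*\ge1$, we obtain $x^*$ of polynomial size.

Given a triple, linear programming decides whether $(x,y)\in\operatorname{gph}S$. Given also $I$, it decides whether $(x,y)\in G_I$ and whether $(x^*,0)$ is normal to $G_I$ there. By (2.1), being a witness is thus a polynomial-time condition quantified over all $I$. So failure of the Lipschitz-like property is in $\Sigma_2^p$, which proves (i).

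For membership in (ii), it is enough to verify a witness in polynomial time. Condition (3.3) is checked by linear programming. If $\dim P\le1$, linear programming also finds the endpoints of $Z(x,y)$, or a point of it if there are none, and checks (3.4) there.

If the rows of $A$ are independent, let $I$ be the active set at $y$. By (2.3),

$$K(y,A_I^T\lambda)^\circ=\{A_I^T\mu\mid\mu_i\ge0\text{ whenever }\lambda_i=0\}.$$

Thus (3.4) with $y^*=0$ says that $M^Tx^*=A_I^T\mu$ for a necessarily unique $\mu$, and that the system

$$\lambda\ge0,\qquad\lambda_i=0,\qquad x-My-A_I^T\lambda\in P$$

is infeasible for every $i$ with $\mu_i<0$. This takes at most $r$ linear programs.

For hardness in (ii), we adapt to monotone matrices the singular principal submatrix problem of [5]. It is NP-complete to decide whether some subset of given positive rationals $s_1,\dots,s_k$ sums to $1$. Put $V:=I_k-\mathbf 1s^T$, whose principal minors are $1-\sum_{i\in J}s_i$. For $y=(y^1,y^2)\in\mathbb R^{2k}$ write $y^\pm:=y^1\pm y^2$, and define $M$ by

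$$M^Ty:=\big(y^-+Vy^+-V^Ty^-,\ \ -y^--Vy^+-V^Ty^-\big).$$

Then $\langle My,y\rangle=\|y^-\|^2$, so $M$ is monotone. Take $P=\{0\}$ and $\Omega=\mathbb R^{2k}_+$, so that $D^*S(0,0)=E$.

The critical cones are all the products of the sets $\{0\}$, $\mathbb R_+$, and $\mathbb R$. If $x^*\in E(0)$, then $x_i^*(M^Tx^*)_i\le0$ for all $i$. Summing shows that all these products vanish and that $x^*=(w,w)$ for some $w$. Conversely, if all these products vanish, then $x^*\in E(0)$. Since $M^T(w,w)=(2Vw,-2Vw)$, the Lipschitz-like property fails exactly when some $w\ne0$ satisfies $w_i(Vw)_i=0$ for all $i$. This means that a principal minor of $V$ vanishes, and (ii) follows.

To prove (iii), take $x^*\in E(y^*)$ with $(y,z)$ as in (3.1), and put $x:=My+z$. Then (3.3) holds, and (3.4) holds trivially with $Mx^*$ in place of $y^*$. Hence $x^*\in D^*S(0,0)(Mx^*)$. If $\ell:=\operatorname{lip}S(0,0)$ is finite, Theorem 2.1 and (3.2) give

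$$\|x^*\|^2\le\ell^2\|Mx^*\|^2\le\ell^2\|M\|\langle Mx^*,x^*\rangle\le\ell^2\|M\|\,\|y^*\|\,\|x^*\|.$$

This proves the estimate and the necessity of $E(0)=\{0\}$. Finally,

$$E(0)=\ker M\cap P^\circ\cap\operatorname{span}\Omega.$$

The inclusion $\subset$ follows from (3.1) and (3.2). For the opposite one, take $y\in\operatorname{ri}\Omega$ and $z=0$ in (3.1). Linear programming decides whether this cone is trivial. $\square$

**Corollary 5.4** (Limits on improving the upper estimates). *Consider rational data (1.2) of size $\mathsf N$ in which $P$ is a plane.*

(i) *A condition that characterizes the Lipschitz-like property of $S$ around $(0,0)$ for all monotone $M$ cannot belong to coNP unless $\mathrm{NP}=\mathrm{coNP}$. It cannot be decidable in polynomial time with an NP oracle unless $\Sigma_2^p=\Pi_2^p$.*

(ii) *For strongly monotone $M$, all the hypotheses of Theorem 2.2 hold, including $E(0)=\{0\}$. On this class it is $\Pi_2^p$-hard to compute a number $\beta$ such that*

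$$\operatorname{lip}S(0,0)\le\beta\le2^{\mathsf N/2}\operatorname{lip}S(0,0),$$

*and $\Sigma_2^p$-hard to decide whether $\operatorname{lip}S(0,0)=\|E\|$.*

**Proof.** Assertion (i) follows from Theorem 5.3(i), since $\Pi_2^p$ contains NP.

In (ii), the hypotheses hold by Proposition 3.1. Apply Theorem 5.2 with $\varepsilon=2^{-j}$. The matrix $M_\varepsilon$ is strongly monotone, and $\mathsf N\le\mathsf N_0+j$, where $\mathsf N_0$ is the size of the data for $\varepsilon=1$. Choose an integer $j>\mathsf N_0+2\log_2R$ that is polynomially bounded in the length of the sentence.

For a true sentence we have $\beta\le2^{(\mathsf N_0+j)/2}R<2^j$, while for a false one $\beta\ge2^j$. Moreover, $\operatorname{lip}S_\varepsilon(0,0)=\|E_\varepsilon\|$ exactly when the sentence is false. $\square$

**Remark 5.5** (Comparison with known results). For the data (1.2), the condition $E(0)=\{0\}$ of [13] is in coNP. Its failure is certified by the index sets in (2.3) and a nonzero vector $x^*$. Corollary 5.4 applies to every refinement that retains short, efficiently checkable certificates of failure, whatever generalized derivatives it uses.

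An unbounded gap in the estimate of [13] already occurs in $\mathbb R^3$. Take $C=\{(\eta,\tau)\mid|\eta|\le\tau\}$, $d=(1,0)$, and $P_0=\mathbb Rd$ in the proof of Theorem 5.2. Each generator $(\pm1,1)$ is orthogonal to an endpoint of every nonempty segment $C^\circ\cap(x'+P_0)$. The same argument with $\kappa=1/\sqrt2$ gives $\|E_\varepsilon\|=1/\varepsilon$ and $\operatorname{lip}S_\varepsilon(0,0)\le18$. In this example $P$ is a line, and Proposition 3.2 restores exactness by testing two points of $Z(x,y)$. Theorem 4.2 and Corollary 5.4 show why no repair of this kind is available for a plane.

## References

[1] M. Benko, P. Mehlitz, Calmness and calculus: two basic patterns, Set-Valued Var. Anal. 30 (2022) 81–117.

[2] L.J. Billera, B. Sturmfels, Fiber polytopes, Ann. of Math. 135 (1992) 527–549.

[3] A.E. Black, Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886, 2024.

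[4] A.E. Black, L. Xue, Any proof of polynomial Hirsch must be completely incoherent, arXiv:2607.11628, 2026.

[5] R. Chandrasekaran, S.N. Kabadi, K.G. Murty, Some NP-complete problems in linear programming, Oper. Res. Lett. 1 (1982) 101–104.

[6] G.E. Coxson, The P-matrix problem is co-NP-complete, Math. Program. 64 (1994) 173–178.

[7] A.L. Dontchev, R.T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. 6 (1996) 1087–1105.

[8] B. Gärtner, C. Helbling, Y. Ota, T. Takahashi, Large shadows from sparse inequalities, arXiv:1308.2495, 2013.

[9] H. Gfrerer, J.V. Outrata, On Lipschitzian properties of implicit multifunctions, SIAM J. Optim. 26 (2016) 2160–2189.

[10] V. Klee, G.J. Minty, How good is the simplex algorithm?, in: O. Shisha (Ed.), Inequalities III, Academic Press, New York, 1972, pp. 159–175.

[11] X. Li, K. Liu, K. You, APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs, arXiv:2606.03862, 2026.

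[12] B.S. Mordukhovich, Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions, Trans. Amer. Math. Soc. 340 (1993) 1–35.

[13] B.S. Mordukhovich, N.M. Nam, Variational analysis of extended generalized equations via coderivative calculus in Asplund spaces, J. Math. Anal. Appl. 350 (2009) 663–679.

[14] K.G. Murty, Computational complexity of parametric linear programming, Math. Program. 19 (1980) 213–219.

[15] S.M. Robinson, Generalized equations and their solutions, Part I: Basic theory, Math. Program. Stud. 10 (1979) 128–141.

[16] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[17] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[18] L.J. Stockmeyer, The polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976) 1–22.

[19] N. Sugishita, M. Carvalho, Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126, 2025.

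[20] C. Wrathall, Complete sets and the polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976) 23–33.
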